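\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf The Price of Shared Authority in\\ Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n\geq2$ individuals classifies $m$ objects into $p$ categories, all of which must be used.
We ask how much \emph{Independence} has to be given up if authority is to be shared.
A deterministic aggregator has \emph{spillover} at most $L$ if changing the votes on $j$ objects reclassifies at most $Lj$ objects.
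We prove that every unanimous and anonymous aggregator has spillover at least an absolute constant times $\log\min\{p-1,m-p+1\}$.
Such aggregators can have bounded spillover exactly when $\min\{p,m-p\}$ is bounded.
Their least spillover is $\Theta(\log p)$ when $m\geq 2p$ and either $n$ is fixed or $m$ is polynomial in $p$.
A logarithmic lower bound also holds for two experts who prevail whenever unanimity allows it, provided that their fields, the set of objects without an expert, $p$ and $m-p$ are all large.
Conversely, spillover $O(\log m)$ suffices to overrule experts as rarely as unanimity permits.
\end{abstract}

\section{Introduction}

Many committees have to sort $m$ objects into $p$ categories in such a way that every category receives something.
The heads of a hospital, for instance, assign nurses to wards, and every ward needs a nurse.
Opinions about particular nurses are revised from time to time, and the hospital would like a revision about one nurse to leave the others where they are.
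It would also like to follow the heads when they agree, and to give them an equal voice, or to defer to the best informed, when they do not.

\citet{MM}, building on \citet{KR}, show that these wishes are incompatible.
With at least three categories, an aggregator that respects agreement (Unanimity) and treats each object on its own (Independence) is dictatorial.
\citet{CHOS} replace Unanimity by a weaker condition.
\citet{Filmus} describes all independent aggregators, and shows that the impossibility survives when categories may be left empty with small probability.
\citet{Fio} turns to experts, in the spirit of \citet{Sen}, and finds that Unanimity alone rules out two individuals who are each decisive over an object.
Independence can be retained by changing the kind of outcome, allowing fractional \citep{FioFuzzy,Meng} or multiple \citep{FKS} memberships.

A committee that needs an ordinary classification, and does not want a dictator, must therefore let votes on some objects affect other objects.
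The results above do not say how far this effect has to reach.
If one revision displaced at most two or three further nurses, whatever the size of the hospital, the impossibility would matter little.
In this paper we measure the effect by the \emph{spillover} of an aggregator: the largest number of reclassified objects per object whose votes have changed.

Our main theorem is that every unanimous and anonymous aggregator has spillover of order at least $\log\min\{p-1,m-p+1\}$.
The constant does not depend on the number of individuals, and the bound already holds for two of them.
It also holds under much less than Anonymity.
An aggregator with smaller spillover turns out to give the individuals \emph{integer} weights that add up to one, with equal weights for interchangeable individuals.
This is impossible, for example, for a committee made of two panels of four and six members who are treated equally within each panel.
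The same argument shows that the conflict found by \citet{Fio} reappears as logarithmic spillover when experts with large fields are only asked to prevail where they can.
We then construct aggregators which show that the logarithm is the right order in a wide range of cases.

Our theorem is a finite counterpart of the topological impossibility of continuous, unanimous and anonymous aggregation \citep{Eckmann,Chi}, whose proof also ends with equal integers that cannot add up to one.
The difficulty here is that there is no topology to supply the integers.
The finite analogues of \citet{Baigent} and \citet{EL} use an ordinal condition, the preservation of comparisons between distances, rather than a bound on their ratio.
\citet{FF} relax independence for permutations in another direction, by allowing it to fail with small probability.

The closest quantitative work is on memoryless worker--task assignment, where a fixed set of workers has to be matched to a changing set of tasks.
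\citet{Berger} achieve polylogarithmic switching cost, and \citet{Kus} proves a nearly logarithmic lower bound.
In that problem no matching is supplied with the input.
In ours every individual supplies one, and copying any of them has spillover one, so the obstruction has to come from the sharing of authority.
Worker--task assignment corresponds to the case of Proposition~\ref{weights} in which the proposals are ignored.

Section~\ref{basic} sets out the model and the axioms.
The lower bounds and the constructions are in Section~\ref{results}, and Section~\ref{remarks} concludes.

\section{Basic Notions and Axioms}\label{basic}

There are individuals $N=\{1,\dots,n\}$, a set $X$ of $m$ objects and a set $P$ of $p$ categories, where $n\geq2$ and $m\geq p\geq2$.
A \emph{classification} is a surjection $c:X\to P$, and $\C$ is the set of classifications.
A \emph{profile} is a vector $\B c=(c_1,\dots,c_n)\in\C^N$, and a \emph{classification aggregation function} (CAF) is a map $\alpha:\C^N\to\C$.
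An object is \emph{agreed} at $\B c$ if all individuals give it the same category.
A classification \emph{respects agreement} at $\B c$ if it gives every agreed object that category.

\begin{defi}[Unanimity]
A CAF $\alpha$ is \emph{unanimous} if $\alpha(\B c)$ respects agreement at every profile $\B c$.
\end{defi}

Let $d(c,c')$ be the number of objects that $c$ and $c'$ classify differently.
For profiles, let $d(\B c,\B c')$ be the number of objects $x$ such that $c_i(x)\neq c_i'(x)$ for some $i$.

\begin{defi}[Spillover]
The \emph{spillover} $L(\alpha)$ is the least $L$ such that
\[
d(\alpha(\B c),\alpha(\B c'))\leq L\,d(\B c,\B c')\qquad\text{for all }\B c,\B c'\in\C^N .
\]
\end{defi}

Independence says that $\alpha(\B c)(x)$ depends only on the votes on $x$, so it implies $L(\alpha)\leq1$.
If $\alpha(c,\dots,c)=c$ for all $c$, then $L(\alpha)\geq1$.

A \emph{symmetry} of $\alpha$ is a permutation $\gamma$ of $N$ such that $\alpha(c_{\gamma(1)},\dots,c_{\gamma(n)})=\alpha(\B c)$ for all $\B c$.
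Two individuals are \emph{peers} if some symmetry takes one to the other.
This divides $N$ into \emph{peer groups}.

\begin{defi}[Anonymity]
A CAF is \emph{anonymous} if every permutation of $N$ is a symmetry of it.
\end{defi}

For expertise, fix pairwise disjoint and possibly empty \emph{fields} $X_1,\dots,X_n\subseteq X$, and let $X_0$ be the set of remaining objects.
A classification $c$ \emph{overrules} the expert on $x\in X_i$, where $i\in N$, if $c(x)\neq c_i(x)$.
By \citet[Theorem 1]{Fio}, a unanimous CAF must sometimes overrule an expert when two fields are nonempty.
We consider a weak and a strong response to this fact.

\begin{defi}[Conditional Expertise]
A CAF $\alpha$ is \emph{conditionally expert} if, whenever some classification respects agreement and overrules no expert at $\B c$, the classification $\alpha(\B c)$ has these two properties.
\end{defi}

\begin{defi}[Maximal Expertise]
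A CAF $\alpha$ is \emph{maximally expert} if it is unanimous and, at every $\B c$, no classification that respects agreement overrules experts on fewer objects than $\alpha(\B c)$ does.
\end{defi}

Maximal Expertise implies Conditional Expertise, which places no restriction on how actual conflicts are resolved.

\section{Results}\label{results}

We begin with the cost of treating individuals equally.

\begin{teo}\label{main}
There is an absolute constant $\kappa>0$ with the following property.
If $\alpha$ is unanimous and the sizes of its peer groups have a common divisor greater than one, then
\[
L(\alpha)\geq\kappa\log\min\{p-1,\;m-p+1\}.
\]
In particular, this holds for every unanimous and anonymous CAF.
\end{teo}

The proof uses profiles in which exactly $q$ objects are available to fill $q$ categories.
We describe them as follows.
Let $T$ be a set of \emph{tokens}, divided into two sets $D$ and $U$ of size $q$.
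Permutations of a subset of $T$ are extended to $T$ by the identity.
A \emph{state} is an element $\omega=(\omega_0,\omega_1,\dots,\omega_n)$ of the group
\[
\G=\Sym(T)\times\Sym(D)^n .
\]
Token $a$ will carry the object $\omega_0(a)$ and, if $a\in D$, the votes $\omega_1(a),\dots,\omega_n(a)$ on it.
Let $\delta(\omega,\omega')$ be the number of tokens $a$ with $\omega_i(a)\ne\omega'_i(a)$ for some $i\geq0$.
For $S\subseteq\{0,\dots,n\}$, let $\pi_S$ have the permutation $\pi$ in the coordinates in $S$ and the identity elsewhere.
Thus $\omega(ab)_S$ is obtained from $\omega$ by exchanging what $a$ and $b$ carry in the coordinates in $S$.

Take two copies $T^+$ and $T^-$ of $T$, call their elements \emph{vertices}, and put $\chi(Z)=|Z\cap T^+|-|Z\cap T^-|$.
A \emph{matching rule with constant} $\Lambda\geq1$ assigns to each state $\omega$ a perfect matching between $T^+$ and $T^-$, in which the partner of $v$ is written $f_v(\omega)$, subject to three conditions.
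\begin{itemize}
\item[(M1)] At most $\Lambda\,\delta(\omega,\omega')$ vertices have different partners at $\omega$ and $\omega'$.
\item[(M2)] For $\pi\in\Sym(D)$, the matchings at $\omega$ and $\omega\pi_{\{0,\dots,n\}}$ coincide.
\item[(M3)] For $a\in U$, the partner of $a^-$ is $\omega_0(a)^+$. For $\pi\in\Sym(U)$, the remaining pairs are the same at $\omega$ and $\omega\pi_{\{0\}}$.
\end{itemize}
A permutation of $N$ is a \emph{symmetry} of the rule if reordering $\omega_1,\dots,\omega_n$ by it never changes the matching.

\begin{propi}\label{weights}
There is an absolute constant $\kappa_0>0$ such that, for every matching rule with $\Lambda\leq\kappa_0\log q$, there are integers $W_1,\dots,W_n$ with sum $1$ that satisfy $W_{\gamma(i)}=W_i$ for every symmetry $\gamma$ and every $i\in N$.
\end{propi}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{weights}]
Let $q=\min\{p-1,m-p+1\}$.
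Identify $T^+$ with $2q$ of the objects and $D^-$ with $q$ of the categories, and fix a category $t^*\notin D^-$.
There remain $m-2q\geq p-q-1$ objects.
Let everybody classify them in one fixed way that avoids $D^-$ and uses every category outside $D^-\cup\{t^*\}$.
At the state $\omega$, individual $i$ puts $\omega_0(a)^+$ into $\omega_i(a)^-$ if $a\in D$, and into $t^*$ if $a\in U$.

By Unanimity, only the $q$ objects of $\omega_0(D)^+$ can go to $D^-$, so $\alpha$ maps them bijectively onto $D^-$.
Complete this bijection by matching $\omega_0(a)^+$ with $a^-$ for $a\in U$.
Conditions (M2) and (M3) hold because the operations in them do not change the profile.

The profiles at $\omega$ and $\omega'$ are at distance at most $\delta(\omega,\omega')$.
An object changes partner only if its social category changes or it moves to another token.
Hence (M1) holds with $\Lambda=2(L(\alpha)+1)\leq4L(\alpha)$.

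Every symmetry of $\alpha$ is a symmetry of this matching rule.
If $\Lambda\leq\kappa_0\log q$, Proposition~\ref{weights} therefore writes $1$ as an integer combination of the sizes of the peer groups, which is impossible.
So we may take $\kappa=\kappa_0/4$.
\end{proof}

We prove Proposition~\ref{weights} in two stages.
First we extract integers from small families of matchings that satisfy an exact form of independence.
Then we show that a rule with small $\Lambda$, after a suitable averaging, produces such families almost everywhere.

Let $V$ be a set of $20$ tokens, identified with $\mathbb Z_{20}$, and let $\Omega=\Sym(V)^r$.
At $\pi\in\Omega$, token $a$ \emph{holds} the \emph{value} $\pi_j(a)$ in coordinate $j$.
A \emph{swap} exchanges the values of two tokens in one coordinate.
A \emph{family} assigns to each $\pi\in\Omega$ a perfect matching of a fixed set $Y$ of vertices, in which partners have opposite signs.
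We again write $f_v(\pi)$ for the partner of $v$, and we let $\Delta(\pi,s)$ be the set of vertices whose partner is changed by the swap $s$ at $\pi$.
The family is \emph{separable} if $\Delta(\pi,s)\cap\Delta(\pi,s')=\emptyset$ whenever $s$ and $s'$ involve disjoint pairs of tokens.
Separable families have two basic properties.
\begin{itemize}
\item[(S1)] If $s$ changes the partner of $v$ from $u$ to $u'\neq u$ at $\pi$, it does the same wherever its two tokens hold the same values as at $\pi$.
\item[(S2)] If $v\in\Delta(\pi,s)\cap\Delta(\pi',s')$, then $s$ and $s'$ share a token, or in some coordinate a token of $s$ at $\pi$ and a token of $s'$ at $\pi'$ hold the same value.
\end{itemize}
For (S1), a swap on other tokens commutes with $s$ and changes $f_v$ neither at $\pi$ nor at $\pi s$, and this can be iterated.
If (S2) failed, some element of $\Omega$ would agree with $\pi$ on the tokens of $s$ and with $\pi'$ on those of $s'$.
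By (S1), separability would fail there.

The integer in the next lemma is in the spirit of the index of \citet{GNVW}.
The first part of the proof is a version of the description of Boolean functions of degree one on the symmetric group by \citet{EFP}.

\begin{lem}\label{index}
A separable family with $r=1$ has an integer \emph{index} $w$ such that, for all $\pi$ and all distinct tokens $a,b,c$,
\[
\chi\big(\Delta(\pi,(ab))\cap\Delta(\pi(ac),(ab))\big)=w .
\]
\end{lem}

\begin{proof}
\emph{Part 1: each $f_v$ is a function of $\pi(a)$ for some token $a$, or of $\pi^{-1}(y)$ for some value $y$.}
Let $\mathbf e_u$ be the unit vector indexed by $u$.
Define $\partial(a,b;y,z)=\mathbf e_{f_v(\pi)}-\mathbf e_{f_v(\pi(ab))}$, where $\pi(a)=y$ and $\pi(b)=z$.
This is well defined by (S1), and it is antisymmetric in $a,b$ and in $y,z$.

Fix distinct tokens $a,b,c$ and distinct values $x,y,z$.
The two sums
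\begin{align}
H(y,z):={}&\partial(a,b;y,z)+\partial(b,c;y,z)+\partial(c,a;y,z),\label{rows}\\
&\partial(a,b;y,z)+\partial(a,b;z,x)+\partial(a,b;x,y)\label{cols}
\end{align}
both equal the alternating sum of $\mathbf e_{f_v}$ over the six ways of giving $x,y,z$ to $a,b,c$, the other values being fixed.
The alternating sum is unchanged by rotating $x,y,z$, so $H(y,z)=H(z,x)$.
With a fourth value $x'$, we get
\[
H(y,z)=H(z,x)=H(x,x')=H(x',z)=H(z,y)=-H(y,z).
\]
So \eqref{rows} and \eqref{cols} vanish.

Call the rectangle $\{a,b\}\times\{y,z\}$ \emph{active} if $\partial(a,b;y,z)\neq0$.
By (S2), any two active rectangles share a token or a value.
If none is active, $f_v$ is constant.
Otherwise fix an active one, and choose $17$ token--value pairs $(c,x)$ whose tokens and values are distinct and not used by it.
Since \eqref{rows} and \eqref{cols} vanish, each pair spans an active rectangle together with one of the four corners of the fixed rectangle.
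Five pairs use the same corner, say $(a,y)$.
Any rectangle avoids both the token and the value of one of these five pairs.
Hence every active rectangle uses $a$ or $y$.

Suppose there are active rectangles $\{a,c\}\times\{x,x'\}$ avoiding $y$ and $\{b,b'\}\times\{y,z\}$ avoiding $a$.
By \eqref{rows}, the first stays active when $c$ is replaced by any token $c'\notin\{a,c\}$, because $\{c,c'\}\times\{x,x'\}$ is inactive.
By \eqref{cols}, $z$ can likewise be replaced by any value other than $y$.
We thus obtain two active rectangles with no common token or value, a contradiction.
So all active rectangles use $a$, or all use $y$, and the claim follows.

\step{Part 2: the index.}
Consider only the vertices with nonconstant $f_v$, which are always matched among themselves.
Let $R_a$ consist of those for which $f_v$ is a function of $\pi(a)$.
Let $K_y$ consist of those that lie in no $R_a$ and for which $f_v$ is a function of $\pi^{-1}(y)$.
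The stabilisers of two distinct points generate $\Sym(V)$.
So a nonconstant function cannot be a function of each of $\pi(a)$ and $\pi(b)$, nor of each of $\pi^{-1}(y)$ and $\pi^{-1}(z)$, and these sets form a partition.
Say that the vertices of $R_a\cup K_{\pi(a)}$ \emph{sit at} $a$ in $\pi$.

We claim that partners sit at the same token.
Suppose $u$ and $v$ are partners at $\pi$ and sit at different tokens.
The indicator of their being partners is nonconstant, and it is determined by each of $f_u$ and $f_v$.
By the previous paragraph, we may assume that $v\in R_a$ and $u\in K_y$, where $y=\pi(b)$ and $b\neq a$.
They are partners whenever $b$ holds $y$, and hence, since $v\in R_a$, whenever $a$ does not hold $y$.
But $f_u$ is also constant where $a$ holds $y$.
So $u\in R_a$, a contradiction.

It follows that $\chi(R_a)+\chi(K_y)=0$ for all $a$ and $y$.
Define $w$ by $\chi(R_a)=w=-\chi(K_y)$.

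\step{Part 3: the formula.}
Let $\Delta$ and $\Delta'$ be the two sets in the statement.
Their intersection lies in $R_a\cup R_b\cup K_{\pi(b)}$.
Let $Z$ be one of these three classes.
The class of a vertex is determined by the tokens at which it sits before and after either swap.
So a vertex of $Z$ that keeps its partner has that partner in $Z$, and $\chi(Z\setminus\Delta)=\chi(Z\setminus\Delta')=0$.

A vertex of $R_a$ has the same partner after the two swaps, and a vertex of $R_b\cup K_{\pi(b)}$ has the same partner before them.
Thus a vertex of $Z\setminus(\Delta\cup\Delta')$ has one partner in all four matchings, and this partner lies in the same set.
Hence $\chi(Z\setminus(\Delta\cup\Delta'))=0$.
By inclusion and exclusion, $\chi(Z\cap\Delta\cap\Delta')=\chi(Z)$.
The three classes together contribute $w+w-w=w$.
\end{proof}

\begin{lem}\label{sum}
Consider a separable family on $\Sym(V)^r$.
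Let $\rho(a)=a+1$, and let $\pi^j$ have $\rho$ in its first $j$ coordinates and the identity in the others.
Let $w_j$ be the index obtained by varying only coordinate $j$ of $\pi^{j-1}$.
If the matchings at $\pi^0$ and $\pi^r$ coincide, then $w_1+\dots+w_r=0$.
\end{lem}

\begin{proof}
Let $Y_j$ be the set of vertices whose partners at $\pi^{j-1}$ and $\pi^j$ differ.
For $v\in Y_j$, let $\lambda_j(v)\in\mathbb Z_{20}$ be the subscript of its class $R_a$ or $K_y$ in the $j$-th family.
At $\pi^{j-1}$, the partner of $v$ is changed by the swap in coordinate $j$ of the tokens $a,a+1$ in the first case, and of the tokens $y-1,y$ in the second.
These tokens, and all the values they hold, lie in $\lambda_j(v)+\{-1,0,1,2\}$.

Write $[x]$ for the representative of $x\in\mathbb Z_{20}$ in $\{-9,\dots,10\}$.
By (S2), $|[\lambda_i(v)-\lambda_j(v)]|\leq3$ for $v\in Y_i\cap Y_j$.
We can therefore choose $\lambda:Y\to\mathbb Z_{20}$ so that $\varepsilon_j(v)=[\lambda(v)-\lambda_j(v)]$ has absolute value at most $3$ whenever $v\in Y_j$.
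Put
\[
\Phi(\pi)=\sum_{v\in Y\cap T^+}[\lambda(f_v(\pi))-\lambda(v)].
\]
Only pairs inside $Y_j$ contribute to $\Phi(\pi^j)-\Phi(\pi^{j-1})$.
If $v,u$ is such a pair in either matching, then $|[\lambda_j(u)-\lambda_j(v)]|\leq1$, since partners sit at the same token.
Consequently
\[
[\lambda(u)-\lambda(v)]=[\lambda_j(u)-\lambda_j(v)]+\varepsilon_j(u)-\varepsilon_j(v).
\]
The $\varepsilon_j$ terms cancel in the difference, because both matchings cover $Y_j$.
The remaining terms vanish at $\pi^{j-1}$.
At $\pi^j$, the pairs joining $R_a$ to $K_{a+1}$ all lie inside $Y_j$ and contribute $\chi(R_a)=w_j$, for each $a$, while the other pairs contribute nothing.
So $\Phi(\pi^j)-\Phi(\pi^{j-1})=20w_j$, and summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{weights}]
If the statement is false, there is a sequence of counterexamples with $\Lambda/\log q\to0$, and hence $q\to\infty$.
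Limits are taken along this sequence, in which $n$ may vary freely, and ``whp'' means with probability $1-o(1)$.

A \emph{type} is either $S=\{0\}$, with token set $T_S=T$, or a coalition $S\subseteq N$, with $T_S=D$.
All estimates below are uniform in $n$, in the types, and in any states that are held fixed.
Random states and tuples of distinct tokens are uniformly and independently chosen.
A statement that holds whp still does so after conditioning on an event of probability bounded away from zero, such as boundedly many random tokens being distinct and lying in $D$.
We write $\|\cdot\|$ for the maximum norm.

\step{Step 1: choosing a scale.}
We use the pigeonhole argument of coarse differentiation \citep{EFW}.
For $V\subseteq T$, let $\G_V$ be the subgroup of elements all of whose coordinates fix every token outside $V$.
A \emph{move} $g$ is drawn by choosing a random set $V$ of three tokens and then a uniform element of $\G_V$.
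Let $B_k=g_1\cdots g_k$ be a product of independent moves.
For random $\omega$, put
\[
\theta(k)=\frac1k\,\E\,|\{v:f_v(\omega B_k)\neq f_v(\omega)\}| .
\]
By (M1), $0\leq\theta(k)\leq3\Lambda$.
There are order $\log q$ powers of two in $[q^{2/3},q^{3/4}]$, and the differences $\theta(k)-\theta(2k)$ telescope.
So one such $k$ has $\theta(k)-\theta(2k)\leq o(1)$.
Fix it, write $B=B_k$, and let $B'$ be an independent copy of $B$.

Let $\beta_v(\omega)=\Pr_B[f_v(\omega B)\neq f_v(\omega)]$.
For any $u,u',u''$,
\[
\mathbf 1[u'\neq u]\,\mathbf 1[u''\neq u]\leq\mathbf 1[u'\neq u]+\mathbf 1[u''\neq u]-\mathbf 1[u'\neq u''] .
\]
Apply this to the partners of $v$ at $\omega$, $\omega B$ and $\omega B'$.
A move and its inverse have the same law, so $(\omega B,\omega B')$ is distributed as $(\omega,\omega B_{2k})$.
Therefore
\begin{equation}\label{scale}
\E\sum_v\beta_v(\omega)^2\leq2k\big(\theta(k)-\theta(2k)\big)=o(k).
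\end{equation}

\step{Step 2: averaging.}
Let $h(\omega)$ be the symmetric matrix with entries $h_{vu}(\omega)=\Pr_B[f_v(\omega B)=u]$, and let $h_v(\omega)$ be its row $v$.
Fix $\eta>0$.
We claim that, for large $q$, every function $\psi$ from $\G$ to vectors with entries in $[-1,1]$ satisfies
\begin{equation}\label{bessel}
\Pr_g\big[\|\E_B\psi(gB)-\E_B\psi(B)\|>\eta\big]\leq\frac{4}{\eta^2k}\,\E\|\psi(B)\|_2^2 .
\end{equation}
The random vectors $\psi_j(g_j)=\E[\psi(B)\mid g_j]-\E\psi(B)$ are mutually orthogonal projections of $\psi(B)$.
Hence $\E\|\psi_j(g)\|_2^2\leq\E\|\psi(B)\|_2^2/k$ for some $j$.
Moves on disjoint triples commute, so the law of $B$ given $g_j=g$ is within total variation distance $O(k/q)$ of the law of $gB_{k-1}$.

For large $q$, a move is the identity with probability at least $1/100$, as is seen by considering $V\subseteq U$.
So $B_k$ can be generated as a product of a binomial number, with parameters $k$ and $0.99$, of independent elements with a fixed law.
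Comparing the two binomial laws shows that $B_{k-1}$ and $B_k$ are within total variation distance $O(k^{-1/2})$.
It follows that $\|\E_B\psi(gB)-\E_B\psi(B)-\psi_j(g)\|\leq\eta/2$ for every move $g$, and Markov's inequality gives \eqref{bessel}.

We draw two consequences.
If $\|h_v(\omega)\|<1-\eta$, then $\beta_v(\omega)>\eta$.
By \eqref{scale}, the expected number of such $v$ is $o(k)$.
Apply \eqref{bessel} to each of them, with $\psi(B)=\mathbf e_{f_v(\omega B)}$.
For a random state $\omega$ and a move $g$, we find that whp
\begin{equation}\label{sharp}
\text{every $v$ with }\|h_v(\omega)\|<1-\eta\text{ has }\|h_v(\omega g)-h_v(\omega)\|\leq\eta .
\end{equation}
Next fix two states $\omega,\omega'$.
A move meets a token at which they differ with probability at most $3\delta(\omega,\omega')/(2q)$.
Only then can it increase their distance, and by at most $2$.
Hence $\E\,\delta(\omega B,\omega'B)\leq(1+3/q)^k\delta(\omega,\omega')\leq2\delta(\omega,\omega')$.
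Let $\psi(B)$ be the difference of the adjacency matrices of the matchings at $\omega B$ and $\omega'B$.
Then (M1) and \eqref{bessel} give
\begin{equation}\label{flat}
\Pr_g\big[\|h(\omega g)-h(\omega'g)-h(\omega)+h(\omega')\|>\eta\big]\leq\frac{16\Lambda\,\delta(\omega,\omega')}{\eta^2k}.
\end{equation}
In particular, for a random state and two independent moves $g,g'$, whp
\begin{equation}\label{square}
\|h(\omega g'g)-h(\omega g)-h(\omega g')+h(\omega)\|\leq\eta .
\end{equation}

Statements \eqref{sharp} and \eqref{square} also hold whp when the moves are replaced by swaps $s=(ab)_S$ and $s'=(a'b')_{S'}$ of any prescribed types, on random distinct tokens from $T_S$ and $T_{S'}$.
To see this, enlarge the two pairs at random to disjoint triples $V,V'$, and take uniform $g\in\G_V$ and $g'\in\G_{V'}$.
Given $V$, each of $(\omega,\omega g)$ and $(\omega g,\omega s)$ is distributed as a random state followed by a move on $V$.
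Using \eqref{sharp} with $\eta/2$ for the first pair and then for the second proves \eqref{sharp} for $s$.
The second difference in \eqref{square} over $\{1,s\}\times\{1,s'\}$ is a signed sum of the four second differences over $\{s^i,g\}\times\{(s')^j,g'\}$, with $i,j\in\{0,1\}$.
Statement \eqref{square} with $\eta/4$ applies to each of these.

\step{Step 3: finding separable families.}
Call $(\omega,s)$ \emph{clear} if, for every $v$, the number $\|h_v(\omega s)-h_v(\omega)\|$ is either at most $0.1$ or at least $0.8$.
In that case, let $\Delta_h(\omega,s)$ be the set of vertices of the second kind.
For a triple $\tau=(a,b,c)$ of distinct tokens in $T_S$, define the \emph{reading}
\[
I_S(\omega,\tau)=\chi\big(\Delta_h(\omega,(ab)_S)\cap\Delta_h(\omega(ac)_S,(ab)_S)\big),
\]
provided both pairs are clear.

Let $S_1,\dots,S_r$ be disjoint types, with $r\leq4$.
Choose a random state $\omega$ and a random $20$-tuple $V$ of tokens in $\bigcap_jT_{S_j}$.
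Associate with $\pi\in\Omega=\Sym(V)^r$ the state $\omega\prod_j(\pi_j)_{S_j}$.
We claim that whp all swaps in $\Omega$ are clear, and that the sets $\Delta_h$ are the sets $\Delta$ of a separable family.

Each of these boundedly many states is uniform and independent of $V$.
So whp \eqref{sharp} and \eqref{square} hold, with $\eta=1/(10|\Omega|)$, at all of them and for all swaps and all pairs of swaps on disjoint tokens.
Suppose $\|h_v\|<0.9$ somewhere in $\Omega$.
Applying \eqref{sharp} along paths of fewer than $|\Omega|$ swaps shows that $\|h_v\|<1-\eta$ throughout $\Omega$.
Hence no swap changes $h_v$ by more than $\eta$.
Every other vertex has, throughout $\Omega$, a \emph{likely partner} of probability at least $0.9$.
Let $Y$ be the set of these vertices whose likely partner is not constant.

If $u$ is a likely partner of $v\in Y$, some swap lowers $h_{vu}=h_{uv}$ from at least $0.9$ to at most $0.1$, so $u\in Y$.
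The likely partners thus form a family of perfect matchings of $Y$.
A swap changes $h_v$ by at least $0.8$ if it changes the partner of $v$ in this family, and by at most $0.1$ otherwise.
If two swaps on disjoint tokens both separated $v$ from its likely partner $u$, the $(v,u)$ entry in \eqref{square} would be at least $0.7$.
So the family is separable, as claimed.

\step{Step 4: the reading is almost constant.}
Fix a type $S$.
We show that there is an integer $W(S)$ such that $I_S(\omega,\tau)=W(S)$ whp.
A \emph{test} consists of a random triple $\tau$ in $T_S$ and a uniform $g\in\G_\tau$.
Its \emph{outcome} at $\omega$ is $I_S(\omega g,\tau)$.
We first observe the following.
\begin{quote}
$(*)$ If $\omega,\omega'$ are fixed and $\delta(\omega,\omega')\leq q^{3/5}$, the probability that a test has defined but different outcomes at $\omega$ and $\omega'$ is $o(1)$.
\end{quote}
Indeed, the test inspects four states of the form $\omega\tilde g$, and each $\tilde g$ is uniform in $\G_\tau$.
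Since $\Lambda q^{3/5}/k\to0$, \eqref{flat} shows that whp all four matrices $h(\omega\tilde g)-h(\omega'\tilde g)$ are within $0.1$ of $h(\omega)-h(\omega')$.
The changes of $h$ under corresponding swaps then differ by at most $0.2$, so clear pairs have the same sets $\Delta_h$.

Now take two independent tests $(\tau,g)$ and $(\tau',g')$ at a random state $\omega$.
Whp the triples are disjoint, so $g$ and $g'$ commute.
The state $\omega gg'$ is uniform and independent of the triples, which we can extend to a random $20$-tuple.
Step 3 and Lemma~\ref{index} show that whp all four readings below are defined and the middle equality holds.
The outer equalities hold whp by $(*)$, applied to $\omega,\omega g'$ and to $\omega,\omega g$:
\[
I_S(\omega g,\tau)=I_S(\omega g'g,\tau)=I_S(\omega gg',\tau')=I_S(\omega g',\tau').
\]
Let $\nu_w(\omega)$ be the probability that a test at $\omega$ has outcome $w$.
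We have shown that $\E\sum_w\nu_w(\omega)^2\to1$, and hence $\E\max_w\nu_w(\omega)\to1$.
The sets $A_w=\{\omega:\nu_w(\omega)\geq2/3\}$ therefore contain a fraction $1-o(1)$ of all states.
By $(*)$, different sets $A_w$ are at distance more than $q^{3/5}$.

To see that one of them is almost everything, we use the spectral gap of random transpositions \citep{DS}.
It says that every real function $\phi$ of mean zero on the permutations of an $\ell$-element set satisfies
\[
\sum_{\{a,b\}}\E\big(\phi(\pi)-\phi(\pi(ab))\big)^2\geq2\ell\,\E\phi^2 .
\]
For $\phi:\G\to\mathbb R$, let $\phi_0,\dots,\phi_n$ be the martingale differences obtained by revealing $\omega_0,\dots,\omega_n$ in turn.
Let $Q_{ab}$ average over right multiplication by $\G_{\{a,b\}}$.
This orthogonal projection commutes with taking martingale differences.
For $a,b\in T_{\{i\}}$, its range is contained in that of averaging over $\{1,(ab)_{\{i\}}\}$.
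Applying the gap to $\phi_i$ in coordinate $i$, we get
\[
\sum_{\{a,b\}}\E(\phi-Q_{ab}\phi)^2=\sum_{i=0}^n\sum_{\{a,b\}}\E(\phi_i-Q_{ab}\phi_i)^2\geq\frac q2\sum_{i=0}^n\E\phi_i^2=\frac q2\operatorname{Var}\phi .
\]
If $\phi$ is the $\delta$-distance to a nonempty set, then $|\phi-Q_{ab}\phi|\leq2$, and so $\operatorname{Var}\phi\leq16q$.
Thus two sets at distance more than $q^{3/5}$ have probabilities whose product is at most $16q^{-1/5}$.

If every $A_w$ had probability below $1/3$, some union of them would have probability between $1/3$ and $2/3$.
This union and the union of the others would violate the last bound.
So some $A_w$ has probability at least $1/3$, and the others together have probability $o(1)$.
Then $\E\nu_w\to1$.
Since $(\omega g,\tau)$ is distributed as $(\omega,\tau)$, we may take $W(S)=w$.

\step{Step 5: the weights.}
Clearly $W(\emptyset)=0$.
To find $W(\{0\})$, let $a,b,c\in U$ and $s=(ab)_{\{0\}}$.
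With probability $1-o(1)$, no move in $B$ involves $a$ or $b$.
In that case $\omega sB=\omega Bs$, and by (M3) the swap only exchanges the partners $\omega_0(a)^+$ and $\omega_0(b)^+$ of $a^-$ and $b^-$.
So $(\omega,s)$ is clear and
\[
\Delta_h(\omega,s)=\{a^-,b^-,\omega_0(a)^+,\omega_0(b)^+\}.
\]
At $\omega(ac)_{\{0\}}$ the same holds with $\omega_0(c)$ in place of $\omega_0(a)$.
The reading is therefore $-1$.
A random triple lies in $U$ with probability tending to $1/8$, so $W(\{0\})=-1$.

Now split $N$ into three possibly empty coalitions $S,S',S''$.
Apply Step 3 to the four types $\{0\},S,S',S''$, with $V\subseteq D$.
In the notation of Lemma~\ref{sum}, $\pi^0$ and $\pi^4$ correspond to $\omega$ and $\omega\bar\rho$, where $\bar\rho=\rho_{\{0,\dots,n\}}$.
By (M2), the matchings at $\omega\bar\rho B$ and $\omega\bar\rho B\bar\rho^{-1}$ coincide, and $\bar\rho B\bar\rho^{-1}$ has the law of $B$.
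Hence $h(\omega\bar\rho)=h(\omega)$, and Lemma~\ref{sum} shows that the four indices sum to zero.
By Lemma~\ref{index}, each index is a reading at a random state and a random triple.
By Step 4, whp all four take their typical values, so
\[
W(S)+W(S')+W(S'')=1 .
\]
This identity involves no randomness, and our estimates are uniform.
It therefore holds for all splittings once $q$ is large.
Comparing $(S,S',S'')$ with $(S\cup S',\emptyset,S'')$ shows that $W$ is additive on coalitions, and $W(N)=1$.
So the integers $W_i=W(\{i\})$ sum to one.

Finally, a symmetry $\gamma$ preserves the matchings and the laws of $\omega$ and $B$, and it carries readings of type $\{i\}$ to readings of type $\{\gamma(i)\}$.
Thus $W_{\gamma(i)}=W_i$.
The late members of our sequence are not counterexamples, a contradiction.
\end{proof}

\begin{rem}
Small spillover does not force a dictator.
For $m=p\geq3$ and $n=3$, the CAF $c_1\circ c_2^{-1}\circ c_3$ is unanimous and non-dictatorial, and its spillover is at most $3$.
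Determinism also matters: drawing a dictator by lot treats everybody equally before the draw and has spillover $1$ after it.
\end{rem}

We next consider experts.
No symmetry is imposed, and the CAF may settle conflicts between experts and agreement in any way.

\begin{teo}\label{experts}
Let $q\geq1$ be an integer such that $|X_1|,|X_2|\geq q$, $|X_0|\geq2q$, $p\geq q+1$ and $m\geq p+3q$.
Every conditionally expert CAF has spillover at least $\kappa\log q$.
\end{teo}

\begin{proof}
Take sets $Z_1\subseteq X_1$ and $Z_2\subseteq X_2$ of size $q$.
Identify $T^+$ with a subset of $X_0$ and $D^-$ with a subset of $P$, and fix categories $t\in D^-$ and $t^*\notin D^-$.
Let everybody map the other $m-4q\geq p-q$ objects onto $P\setminus D^-$ in one fixed way.
At the state $\omega$, complete the profile as follows, using fixed bijections onto $D^-$:
\begin{center}
\begin{tabular}{c|cccc}
 & $Z_1$ & $Z_2$ & $\omega_0(U)^+$ & $\omega_0(D)^+$\\ \hline
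$1$ & $t^*$ & onto $D^-$ & $t^*$ & $t^*$\\
$N\setminus\{1\}$ & onto $D^-$ & $t^*$ & $t^*$ & $t$
\end{tabular}
\end{center}
A classification respects agreement and overrules no expert exactly when it keeps the fixed part, puts $Z_1\cup Z_2\cup\omega_0(U)^+$ into $t^*$, and maps $\omega_0(D)^+$ bijectively onto $D^-$.
A conditionally expert CAF $\alpha$ therefore selects such a bijection.
As in the proof of Theorem~\ref{main}, this gives a matching rule with $\Lambda=2(L(\alpha)+1)\leq4L(\alpha)$.
The rule depends only on $\omega_0$, so every permutation of $N$ is a symmetry of it.
Since $nW_1=1$ has no integer solution, Proposition~\ref{weights} gives $\Lambda>\kappa_0\log q$.
\end{proof}

We turn to possibility results.
The aggregators in \citet{Fio} fill empty categories with unassigned objects, taking both in a fixed order.
A change at the head of either list can then shift every later object.
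We keep this procedure, but let a sorting network produce the lists.

\begin{lem}\label{sort}
Suppose that each of $M\geq2$ items has a key in $\{0,1,2\}$.
There is a way of listing the items in nondecreasing order of key, as a function of the keys, such that changing $j$ keys changes $O(j\log M)$ positions of the list.
\end{lem}

\begin{proof}
\citet{AKS} construct a sorting network with $O(\log M)$ layers.
Each layer compares fixed disjoint pairs of positions and exchanges two items if their keys are strictly out of order, and after the last layer every input is sorted.
Run it from a fixed initial order.

It suffices to consider raising one key by one.
Each layer acts monotonically on the vector of keys and preserves its sum.
So at every stage the key vectors of the two runs differ in exactly one position.
At most one comparison per layer therefore acts differently, and it adds at most two positions at which the runs hold different items.
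\end{proof}

\begin{teo}\label{upper}
For any fields, there is a maximally expert CAF with spillover $O(\log m)$ for which every permutation of the individuals with empty fields is a symmetry.
The implied constant is absolute.
In particular, there is a unanimous and anonymous CAF with spillover $O(\log m)$.
\end{teo}

\begin{proof}
Fix orders on $X$ and $P$.
The \emph{provisional category} of $x$ is $c_i(x)$ if $x$ is in the field of $i$, and otherwise the first category with the most votes for $x$.
An object is \emph{protected} if it is agreed or lies in a field, and \emph{free} otherwise.
A category is \emph{open} if it is the provisional category of no protected object.
Every other category has a \emph{keeper}: its first agreed object if there is one, and its first protected object otherwise.

Give key $0$ to free objects, key $2$ to keepers and agreed objects, and key $1$ to the remaining objects.
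Give key $0$ to open categories and key $1$ to the others.
List objects and categories by Lemma~\ref{sort}.
If $b$ categories are open, put the $j$-th object into the $j$-th category for each $j\leq b$.
All other objects go to their provisional categories.

Suppose $b'$ categories have no agreed object.
Since $c_1$ is surjective, at least $b'$ objects are not agreed, and exactly $b'-b$ of these are keepers.
So at least $b$ objects have key $0$ or $1$, and no keeper or agreed object is moved.
The outcome is therefore surjective and respects agreement.
With $\ell$ free objects, it overrules experts on $\max\{0,b-\ell\}$ objects.
No classification that respects agreement does better, since it must fill each open category with a free object or by overruling an expert.
The stated symmetries are evident.

Suppose the votes on $j$ objects change.
At most $2j$ categories change their status or keeper.
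So at most $5j$ object keys and $2j$ category keys change, and $b$ changes by at most $2j$.
By Lemma~\ref{sort}, $O(j\log m)$ objects are reclassified.
\end{proof}

Without experts, the dependence on $m$ can be removed when the number of individuals, of categories, or of spare objects is small.

\begin{propi}\label{small}
There are unanimous and anonymous CAFs with spillover $O(p)$, $O(n^2\log(np))$ and $O(m-p+1)$, respectively, with absolute implied constants.
\end{propi}

\begin{proof}
Use the terms of the previous proof, with all fields empty.
It is enough to choose anonymously an injection $\iota$ from the $b$ open categories to the free objects.
We then put $\iota(t)$ into $t$ and leave the other objects in their provisional categories.
If the votes on $j\geq1$ objects change, the number of reclassified objects is at most $j$ plus the number of pairs $(t,\iota(t))$ that appear or disappear.
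Any anonymous choice thus has spillover at most $2p+1$.

For the second bound, let $F(t)=\{\min c_i^{-1}(t):i\in N\}$ if $t$ is open, and $F(t)=\emptyset$ otherwise.
The union of these sets consists of free objects, and there are at least $b$ of them.
Name each such object $x$ by a pair in $P\times\{1,\dots,n\}$: the first $t$ with $x\in F(t)$, and the rank of $x$ in $F(t)$.
List the $np$ names by Lemma~\ref{sort}, with those in use first, and pair the first $b$ with the open categories as before.
Changing the votes on $j$ objects changes at most $2nj$ sets $F(t)$, and hence the names of at most $4n^2j$ objects.
The bound follows from Lemma~\ref{sort}.

For the third bound we follow paths, as in the involution principle of \citet{GM}.
Identify $X$ with $\{1,\dots,m\}$ and $P$ with $\{1,\dots,p\}$.
At most $m-b$ objects are agreed and $p-b$ of them are keepers, so at most $m-p$ agreed objects are not keepers.
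Let $\sigma$ send each keeper to its category, and the other agreed objects, in order, to $p+1,p+2,\dots$.
This is an injection into $\{1,\dots,m\}$ whose image contains no open category.
So the paths $t,\sigma(t),\sigma^2(t),\dots$ from the open categories are disjoint and end at free objects, which we take as $\iota(t)$.

Changing the votes on $j$ objects changes $O(j+m-p)$ arcs of $\sigma$, and the status of $O(j)$ objects and categories.
Each of these changes affects at most one path in each profile, so $O(j+m-p)$ pairs appear or disappear.
\end{proof}

Theorems~\ref{main} and~\ref{upper} and Proposition~\ref{small} together give the following.

\begin{cor}
Let $L^*(n,m,p)$ be the least spillover of a unanimous and anonymous CAF.
On any set of parameters, $L^*$ is bounded if and only if $\min\{p,m-p\}$ is bounded.
Moreover, $L^*(n,m,p)=\Theta(\log p)$ if $m\geq2p$ and either $n$ is fixed or $m$ is at most a fixed power of $p$.
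\end{cor}

\section{Final Remarks}\label{remarks}

We have asked how far a change of opinion must spread when no category may be empty and authority is shared.
Table~\ref{summary} collects the answers.
When there are few categories, or few more objects than categories, a constant amount of spillover is enough to escape the theorem of \citet{MM} with an anonymous aggregator.
When both numbers are large no constant is enough, even for two individuals.
Spare objects thus play opposite roles in two problems.
They make independent and expert aggregators possible in \citet{Fio}, while here they make equal treatment costly.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Axioms & Necessary spillover & Attainable spillover\\ \hline
Unanimity & $1$ & $1$ (dictatorship)\\ \hline
Unanimity and & $\kappa\log\min\{p-1,m-p+1\}$ & $O(\min\{\log m,\,n^2\log(np),\,p,\,m-p+1\})$\\
Anonymity & (Thm.~\ref{main}) & (Thm.~\ref{upper}, Prop.~\ref{small})\\ \hline
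Conditional or & $\kappa\log q$, for $q$ as in Thm.~\ref{experts} & $O(\log m)$\\
Maximal Expertise & & (Thm.~\ref{upper})
\end{tabular}
\caption{Bounds on spillover.}\label{summary}
\end{table}

Our lower bounds concern growth rates, and the proof does not give a useful numerical value for $\kappa$.
We have not determined the exact order of $L^*$ in every range, for example when $m-p$ grows more slowly than every power of $p$.
Nor do we know whether bounded spillover is possible when the peer groups have coprime sizes and none is a single individual.
The smallest such case is a committee made of a panel of two and a panel of three.

\begin{thebibliography}{99}
\bibitem[Ajtai et~al.(1983)]{AKS} Ajtai, M., Koml\'os, J., and Szemer\'edi, E. (1983). Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3, 1--19.
\bibitem[Baigent(1987)]{Baigent} Baigent, N. (1987). Preference proximity and anonymous social choice. \emph{Quarterly Journal of Economics}, 102, 161--169.
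\bibitem[Berger et~al.(2022)]{Berger} Berger, A., Kuszmaul, W., Polak, A., Tidor, J., and Wein, N. (2022). Memoryless worker-task assignment with polylogarithmic switching cost. In \emph{ICALP 2022}. arXiv:2008.10709.
\bibitem[Cailloux et~al.(2024)]{CHOS} Cailloux, O., Hervouin, M., Ozkes, A.~I., and Sanver, M.~R. (2024). Classification aggregation without unanimity. \emph{Mathematical Social Sciences}, 128, 6--9.
\bibitem[Chichilnisky(1980)]{Chi} Chichilnisky, G. (1980). Social choice and the topology of spaces of preferences. \emph{Advances in Mathematics}, 37, 165--176.
\bibitem[Diaconis and Shahshahani(1981)]{DS} Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 57, 159--179.
\bibitem[Eckert and Lane(2002)]{EL} Eckert, D. and Lane, B. (2002). Anonymity, ordinal preference proximity and imposed social choices. \emph{Social Choice and Welfare}, 19, 681--684.
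\bibitem[Eckmann(1954)]{Eckmann} Eckmann, B. (1954). R\"aume mit Mittelbildungen. \emph{Commentarii Mathematici Helvetici}, 28, 329--340.
\bibitem[Ellis et~al.(2011)]{EFP} Ellis, D., Friedgut, E., and Pilpel, H. (2011). Intersecting families of permutations. \emph{Journal of the American Mathematical Society}, 24, 649--682.
\bibitem[Eskin et~al.(2012)]{EFW} Eskin, A., Fisher, D., and Whyte, K. (2012). Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs. \emph{Annals of Mathematics}, 176, 221--260.
\bibitem[Falik and Friedgut(2014)]{FF} Falik, D. and Friedgut, E. (2014). Between Arrow and Gibbard--Satterthwaite: A representation theoretic approach. \emph{Israel Journal of Mathematics}, 201, 247--297.
\bibitem[Filmus(2026)]{Filmus} Filmus, Y. (2026). Classification aggregation: A quantitative impossibility theorem. arXiv:2605.17136.
\bibitem[Fioravanti(2024a)]{Fio} Fioravanti, F. (2024a). Expert classification aggregation. arXiv:2409.11033.
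\bibitem[Fioravanti(2024b)]{FioFuzzy} Fioravanti, F. (2024b). Fuzzy classification aggregation. arXiv:2402.17620.
\bibitem[Fioravanti et~al.(2026)]{FKS} Fioravanti, F., Kurata, L., and Stamatis, V. (2026). Classification aggregation with multiple memberships. arXiv:2611.02984.
\bibitem[Garsia and Milne(1981)]{GM} Garsia, A.~M. and Milne, S.~C. (1981). A Rogers--Ramanujan bijection. \emph{Journal of Combinatorial Theory, Series A}, 31, 289--339.
\bibitem[Gross et~al.(2012)]{GNVW} Gross, D., Nesme, V., Vogts, H., and Werner, R.~F. (2012). Index theory of one dimensional quantum walks and cellular automata. \emph{Communications in Mathematical Physics}, 310, 419--454.
\bibitem[Kasher and Rubinstein(1997)]{KR} Kasher, A. and Rubinstein, A. (1997). On the question ``Who is a J?'': A social choice approach. \emph{Logique et Analyse}, 160, 385--395.
\bibitem[Kuszmaul(2023)]{Kus} Kuszmaul, W. (2023). Strongly history-independent storage allocation: New upper and lower bounds. In \emph{FOCS 2023}.
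\bibitem[Maniquet and Mongin(2016)]{MM} Maniquet, F. and Mongin, P. (2016). A theorem on aggregating classifications. \emph{Mathematical Social Sciences}, 79, 6--10.
\bibitem[Meng(2025)]{Meng} Meng, Z. (2025). Two unanimous plans and the cost of limiting influence in classification aggregation. arXiv:2507.05297.
\bibitem[Sen(1970)]{Sen} Sen, A. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy}, 78, 152--157.
\end{thebibliography}

\end{document}
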